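# Typical Marginals of Hard-Core Bosons from All-Pairs Shadows: Volume-Independent Sample Complexity at Fixed Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The All-Pairs shadow protocol measures $V$ sites after one layer of number-conserving gates on random pairs. Its estimator uses order $V^k/\varepsilon^2$ samples to find a $w$-site marginal to error $\varepsilon$, where $k=\lfloor w/2\rfloor$, and this volume scaling was conjectured to be optimal. We show that, for hard-core bosons and fixed $w$, the same data determine most marginals at a far lower cost. For every state commuting with particle number, $O(\varepsilon^{-2}\log\varepsilon^{-1})$ samples give root-mean-square error $\varepsilon$ over the $w$-site subsets, provided $\varepsilon\gtrsim\sqrt{\log V/V}$. This is optimal up to the logarithm. The estimator uses exhaustive search; a polynomial-time alternative needs $O(\varepsilon^{-4}\log V)$ samples. The volume factor returns at finer precision: the optimal cost is $\Theta(V^m/\varepsilon^2)$ for $V^{-m}\le\varepsilon\lesssim V^{1/2-m}$ and $m=1,\dots,k$. These lower bounds cover all nonadaptive protocols with one layer of number-conserving two-site measurements. For the worst marginal, we prove the conjectured $V^k$ scaling for all such one-layer protocols, including adaptive ones.

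---

Random single-site measurements determine any few-site marginal of a many-body state to error $\varepsilon$ from $O(\varepsilon^{-2})$ copies, however large the system is [2,3]. They require rotations between an empty and an occupied site, which are unavailable when the particles are atoms.

Hearth, Flynn, Chandran and Laumann [1] overcame this obstacle with the All-Pairs protocol. It pairs the $V$ sites at random and applies a random number-conserving gate to each pair before readout. For a correlator with $p$ raising operators, their estimator uses a shot only if every raising operator is paired with a lowering operator. A fraction of order $V^{-p}$ of the shots qualify. They conjectured that the resulting volume dependence is optimal.

Later progress has mostly concerned fermions [4–6]. In particular, Koizumi *et al.* [6] proved that $k$-body correlators of $\eta\le V/2$ fermions cost $\Theta(\eta^k/\varepsilon^2)$ single-copy measurements. For hard-core bosons we know of no published improvement on the bound of Ref. [1], which remains in use [7]. Nonlinear post-processing of fermionic marginals, by matrix completion [8] or positivity constraints [9], has given numerical gains for molecules.

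In this article we show that the discarded shots are informative. They suffice to learn almost all few-body marginals of hard-core bosons at a cost independent of $V$, with no assumption on purity, entanglement or translation invariance. We also locate the precisions at which this fails. Table I collects the results.

We first show that a noisy version of the All-Pairs data can be generated from a hidden single-site measurement. We then describe how to reconstruct the hidden outcomes well enough to estimate marginals, state the upper and lower bounds, and apply the method to condensates. Complete proofs are in the Supplemental Material.

| Protocol and estimator | Marginal | Precision | Sample complexity |
|---|---|---|---|
| Product [2], not number conserving | worst | $\varepsilon\le c$ | $O(\varepsilon^{-2})$ |
| All-Pairs, channel inversion [1] | worst | $\varepsilon\le c$ | $O(V^k\varepsilon^{-2})$ |
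| All-Pairs, best estimator | typical | $C\sqrt{\log V/V}\le\varepsilon\le c$ | $\Omega(\varepsilon^{-2})$, $O(\varepsilon^{-2}\log\varepsilon^{-1})$ |
| All-Pairs, best estimator | typical | $V^{-m}\le\varepsilon\le cV^{1/2-m}$, $1\le m<k$ | $\Theta(V^m\varepsilon^{-2})$ |
| All-Pairs, best estimator | typical | $\varepsilon\le cV^{1/2-k}$ | $\Theta(V^k\varepsilon^{-2})$ |
| All-Pairs, polynomial time | typical | $\varepsilon\le c$ | $O(\varepsilon^{-4}\log V)$ |
| Best adaptive one-layer protocol | worst | $\varepsilon\le c$ | $\Theta(V^k\varepsilon^{-2})$ |

*Table I. Cost of estimating $w$-site marginals of hard-core bosons, with $k=\lfloor w/2\rfloor$. "Typical" refers to the root-mean-square error over subsets. The last five rows follow from Theorems 1–3.*

***Background and Notation —*** Fix $w\ge2$ and $k=\lfloor w/2\rfloor$. Throughout, $V$ is even and at least some $V_0(w)$. The positive constants $c,C$ depend only on $w$ and may change between lines.

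Each site carries $a=|0\rangle\langle1|$ and $Z=I-2a^\dagger a$. The state $\rho$ commutes with the total particle number. Its marginal $\rho_A$ on a set $A$ of sites is therefore determined by the number-conserving strings

$$S=\prod_{l\in B}Z_l\ \prod_{s=1}^{p}a_{i_s}a^\dagger_{j_s},\tag{1}$$

in which all sites are distinct and lie in $A$.

An All-Pairs shot consists of a uniformly random pairing $\pi$, an independent Haar-random number-conserving gate on each pair $[ij]\in\pi$, and an occupation measurement. The only result we need from Ref. [1] is the action of the two-site shadow channel $\mathcal M$. It fixes $I$ and $Z_iZ_j$, and

$$\mathcal M[Z_i]=\tfrac23Z_i+\tfrac13Z_j,\qquad \mathcal M[a_ia_j^\dagger]=\tfrac13a_ia_j^\dagger,\tag{2}$$

with the same relations for $i\leftrightarrow j$.

More generally, a *one-layer protocol* chooses a pairing for each copy. It measures each pair with a POVM whose elements commute with the particle number of that pair. The protocol is *nonadaptive* if these choices do not depend on earlier outcomes.

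After $T$ shots, an estimator returns a matrix $\hat\rho_A$ for every set of $w$ sites. We measure its error by

$$\mathcal R=\binom Vw^{-1}\sum_{|A|=w}\mathbb E\,\|\hat\rho_A-\rho_A\|_1^2 .\tag{3}$$

If $\mathcal R\le\delta\varepsilon^2$, the expected fraction of marginals with error above $\varepsilon$ is at most $\delta$. Moreover, $\sqrt{\mathcal R}$ bounds the expected largest error over all observables $\binom Vw^{-1}\sum_Ah_A$ with $\|h_A\|\le1$.

***The Hidden Snapshot —*** Measurements on different pairings are incompatible. Added noise can make incompatible measurements jointly measurable [10]. Here a constant amount of noise per pair does so for all pairings at once, and the parent measurement acts on single sites.

**Lemma 1.** *Classical randomization on each pair converts an All-Pairs shot into signs $u_i=\pm1$ on the sites and numbers $y_{ij}=\bar y_{ji}$ of modulus $4$ on the pairs of $\pi$. These admit a joint distribution with a hidden vector $z\in\{\pm1,\pm\mathrm i\}^V$ such that:*

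1. *$(z,u)$ is independent of $\pi$.*
2. *Given $(z,u,\pi)$, the $y_{ij}$ on different pairs are independent. The law of $y_{ij}$ depends only on $z_i\bar z_j$, and its mean is $z_i\bar z_j$.*
3. *Every string (1) satisfies*

$$\langle S\rangle=4^p8^{|B|}\ \mathbb E\Big[\prod_{l\in B}u_l\prod_{s=1}^pz_{i_s}\bar z_{j_s}\Big].\tag{4}$$

The lemma is exact for entangled states (Supp. IA). We call $z$ the *hidden snapshot*. It is part of the outcome of a product measurement that number conservation forbids. If the snapshots $z_1,\dots,z_T$ of the $T$ shots were known, Eq. (4) would give $\mathcal R\le C/T$.

***Reconstructing the Snapshots —*** Each shot poses a phase synchronization problem [11] on a graph of degree one, so no snapshot can be recovered from its own shot. One could instead pool the $TV/2$ observed pairs and complete the matrix $\langle a_ia_j^\dagger\rangle$. With that many independent noisy entries, standard completion bounds [12] give mean-square error of order $T^{-1/2}$.

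We obtain a faster rate because all entries observed in shot $t$ come from the same rank-one matrix $z_tz_t^\dagger$. Our estimator searches for any table $\hat z_1,\dots,\hat z_T$ that passes a family of consistency tests, and substitutes it into Eq. (4). The tests compare each shot with its candidate on every $r$-dimensional subspace. They force the $r$th singular value of $T^{-1}\sum_t(\hat z_t\hat z_t^\dagger-z_tz_t^\dagger)/V$ to be $O(1/\sqrt{rT})$. The squares of these values sum to $O(\log T/T)$, and a telescoping argument extends the bound to every fixed order.

***Sample Complexity —*** This reconstruction gives part (a) below. Parts (b) and (c) come from projecting a linear estimate onto a convex set.

**Theorem 1.** *There are estimators using $T$ All-Pairs shots with the following guarantees, for every hard-core boson state commuting with particle number.*

*(a) If $T\le V$, then $\mathcal R\le C\log(2T)/T$.*

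*(b) For every $T$, $\mathcal R\le CV^k/T$. For each $1\le m<k$, also*

$$\mathcal R\le C\Big(\frac{V^m}T+\frac1{\sqrt{V^mT}}\Big).$$

*(c) For every $T$, an estimator running in time polynomial in $V^w$ and $T$ achieves $\mathcal R\le C\sqrt{\log V/T}$.*

Part (a) gives the third row of Table I. In part (b), $T=CV^m/\varepsilon^2$ makes both terms small enough whenever $\varepsilon\ge V^{-m}$.

***Lower Bounds —*** Changing the gates, the distribution of pairings or the post-processing cannot remove these powers of $V$.

**Theorem 2.** *For every nonadaptive one-layer protocol with $T$ shots, every estimator and every $1\le m\le k$, some state commuting with particle number has*

$$\mathcal R\ge c\,\min\{V^{1-2m},\,V^m/T\}.$$

*There is also such a state with $\mathcal R\ge c/T$.*

The hard states have order $V^{2m}$ nearly independent correlators, each of size up to $V^{1/2-m}$. A shot reveals only $O(V^{1-m})$ nats about them.

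Together, Theorems 1 and 2 exhibit a plateau. Up to a logarithm, the optimal $\mathcal R$ falls as $1/T$ until $T=V$. It then stays between $c/V$ and $C\log V/V$ throughout $V\le T\le V^2$.

The average in Eq. (3) is essential, because a single correlated subset can be hidden among uncorrelated ones.

**Theorem 3.** *For every one-layer protocol with $T$ shots, adaptive or not, and every estimator, there are a state commuting with particle number and a set $A$ of $w$ sites with*

$$\mathbb E\|\hat\rho_A-\rho_A\|_1^2\ge c\min\{1,V^k/T\}.$$

This proves the worst-case form of the conjecture of Ref. [1] within the one-layer class.

***Application to Ordered States —*** Consider a chain with $|\langle a_i^\dagger a_j\rangle|\sim|i-j|^{-\alpha}$ and $0<\alpha<1/2$. The root-mean-square correlator is of order $V^{-\alpha}$. Theorem 1(a) reaches a fixed relative root-mean-square error with $O(V^{2\alpha}\log V)$ shots, compared with $O(V^{1+2\alpha})$ for channel inversion.

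A known condensate allows more, since it is an internal phase reference [13]. The random partner of each site then acts as a local oscillator.

**Proposition 4.** *Let $b=V^{-1}\sum_i\bar\phi_ia_i$ with $|\phi_i|\le1$. Suppose $b^\dagger b$ has mean $n_0>0$ and variance at most $\delta^2$. Given $\phi$ and $n_0$, a sample mean over $T$ All-Pairs shots estimates every string (1) of weight at most $w$ with root-mean-square error at most*

$$Cn_0^{-k}\big(T^{-1/2}+\delta+V^{-1/2}\big).$$

***Outlook —*** At fixed precision and large volume, number conservation raises the cost of learning typical hard-core boson marginals by at most a factor $O(\log\varepsilon^{-1})$. The All-Pairs experiment needs no modification to achieve this.

Several questions remain open. We do not know whether the logarithm is necessary, or whether a polynomial-time estimator can reach the rate of Theorem 1(a). For $1\le m<k$, our bounds leave a polynomial gap inside the interval $V^{-m-1/2}\lesssim\varepsilon<V^{-m}$. The lower bounds concern one gate layer and use mixtures of particle numbers, and Theorem 2 assumes nonadaptive measurements. Finally, Lemma 1 relies on commuting sites, so we make no claim for fermions.

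---

# Supplemental Material

| Symbol | Meaning |
|---|---|
| $z,\ u,\ y$ | Hidden snapshot and observed data of Lemma 1 |
| $\mathcal D_p$ | Tuples $\mathbf e=(e_1,\dots,e_p)$ of ordered pairs $e_s=(i_s,j_s)$, with all $2p$ sites distinct |
| $\Phi_z(\mathbf e)$ | $\prod_sz_{i_s}\bar z_{j_s}$ |
| $\langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert_{\mathcal D}$ | Inner product and norm for the uniform probability measure on $\mathcal D_p$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_1$ | Operator, Frobenius and trace norms |
| $\nu_s$ | $\prod_{l=0}^{s-1}(V-1-2l)$; any $s$ disjoint pairs all lie in $\pi$ with probability $1/\nu_s$ |

## I. The Hidden Snapshot

### A. Proof of Lemma 1

For $z\in\{\pm1,\pm\mathrm i\}$ and $\zeta=\pm1$, define the single-site operators

$$E_{z,\zeta}=\tfrac18\Big(I+\tfrac12(\bar za+za^\dagger)+\tfrac12\zeta Z\Big).$$

Their Bloch vectors have length $1/\sqrt2$, so they are positive. Summing over the eight outcomes gives

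$$\sum E=I,\qquad\sum zE=\tfrac12a,\qquad\sum\zeta E=\tfrac12Z,\qquad\sum z\zeta E=0.\tag{S1}$$

Consider a fictitious experiment that measures this POVM on every site and then draws $\pi$. Independently on each pair, it outputs $o=(\xi,u_i,u_j)\in\{\pm1,\pm\mathrm i\}\times\{\pm1\}^2$ with probability

$$\tfrac1{16}\Big(1+\tfrac12\operatorname{Re}(\bar\xi z_i\bar z_j)\Big)\Big(1+\tfrac14u_i\zeta_i\Big)\Big(1+\tfrac14u_j\zeta_j\Big).$$

Set $y_{ij}=4\xi$. The three outputs are conditionally independent. The mean of $y_{ij}$ is $z_i\bar z_j$, and the mean of $u_i$ is $\zeta_i/4$ whatever the pairing. Properties 1–3 follow from these facts and Eq. (S1).

It remains to produce the same law of $(\pi,y,u)$ from the real experiment. By Eq. (S1), for a given $\pi$ the fictitious experiment measures the tensor product of the pair POVMs

$$\Pi_o=\tfrac1{16}\Big[I+\tfrac1{16}(\bar\xi a_ia_j^\dagger+\xi a_i^\dagger a_j)+\tfrac18(u_iZ_i+u_jZ_j)+\tfrac1{64}u_iu_jZ_iZ_j\Big].$$

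These operators conserve number, so we may define $H_o=\mathcal M^{-1}[\Pi_o]$. Equation (2) gives $\mathcal M^{-1}[Z_i]=2Z_i-Z_j$, and hence

$$\|16H_o-I\|\le\tfrac3{16}+\tfrac68+\tfrac1{64}<1.$$

Thus $H_o\ge0$ and $\sum_oH_o=I$.

In the real experiment, a gate $U$ and outcome $\mathbf b$ on a pair define $\sigma=U^\dagger|\mathbf b\rangle\langle\mathbf b|U$. Output $o$ with probability $\operatorname{Tr}(H_o\sigma)$. The POVM element of this procedure is

$$\mathbb E_U\sum_{\mathbf b}\operatorname{Tr}(H_o\sigma)\,\sigma=\mathcal M[H_o]=\Pi_o.$$

The pairs use independent randomness, so the two experiments have the same POVM. ∎

### B. From Marginals to Tensors

Fix a set $B$ and an integer $p$ with $|B|+2p\le w$. Define the observed sign $\omega=\prod_{l\in B}u_l$ and the tensor

$$\Gamma=\mathbb E[\omega\,\Phi_z]\quad\text{on }\mathcal D_p.$$

By Eq. (4), the entries of $\Gamma$ that avoid $B$ are string expectations up to a constant. They make up at least half of $\mathcal D_p$.

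Expand $\hat\rho_A$ in the orthogonal basis of strings, using the estimated expectations. Then $\|\hat\rho_A-\rho_A\|_1^2$ is at most $C$ times the sum of the squared errors of the strings in $A$. Averaging over $A$ places each type of string uniformly, so

$$\mathcal R\le C\max_{B,p}\ \mathbb E\|\hat\Gamma-\Gamma\|_{\mathcal D}^2.\tag{S2}$$

For $p=0$, the sample mean of $\omega$ has squared error at most $1/T$. In Secs. II and III we therefore fix $B$ and $1\le p\le k$.

### C. Proof of Proposition 4

Let $\pi(i)$ be the partner of $i$. Put $v_i=y_{i\pi(i)}\phi_{\pi(i)}$ and $\beta=V^{-1}\sum_l\bar\phi_lz_l$.

Except with probability $O(1/V)$, no two of the $2p$ sites of $\mathbf e$ are paired together. Their partners are within total variation distance $O(1/V)$ of independent uniform sites. Consequently,

$$\mathbb E\Big[\prod_sv_{i_s}\bar v_{j_s}\,\Big|\,z,u\Big]=|\beta|^{2p}\Phi_z(\mathbf e)+O(1/V).$$

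Terms with repeated sites contribute $O(1/V)$ to the moments of $\beta$ and $b$. Equation (4) thus gives $\mathbb E|2\beta|^{2l}=\langle(b^\dagger b)^l\rangle+O(1/V)$ for $l=1,2$. It follows that

$$\mathbb E(4|\beta|^2-n_0)^2\le\delta^2+C/V.$$

The statistic $(4/n_0)^p\,\omega\prod_sv_{i_s}\bar v_{j_s}$ therefore estimates $\Gamma(\mathbf e)$ with bias at most $Cn_0^{-p}(\delta+V^{-1/2})$. Its modulus is at most $Cn_0^{-p}$. Averaging over shots and using $n_0\le1$ completes the proof. ∎

## II. Volume-Independent Reconstruction

### A. Concentration on a Random Pairing

We use a Bernstein-type bound, proved by the usual exposure martingale.

**Lemma 5.** *Give each unordered pair $e$ a real random weight $g_e$ with $|g_e|\le8$. Suppose the weights are independent of each other and of $\pi$. Then $G=\sum_{e\in\pi}g_e$ satisfies*

$$\log\mathbb E\,e^{G-\mathbb EG}\le\frac CV\sum_e\mathbb E g_e^2.$$

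*Proof.* List the pairs of $\pi$ in random order and split the list into two nearly equal halves. By Cauchy–Schwarz and exchangeability, it suffices to bound $\mathbb Ee^{2(G'-\mathbb EG')}$, where $G'$ is the sum over the first $h\le\lceil V/4\rceil$ pairs.

Reveal these pairs and their weights one at a time. Before step $s$, the set $\Omega$ of unpaired sites has size $n\ge V/2$. Suppose the step draws $[ij]$. Up to a term determined by earlier steps, the new conditional mean of $G'$ is

$$D=g_{ij}-\gamma\sum_{e\subset\Omega,\ e\cap\{i,j\}\ne\emptyset}\mathbb Eg_e,\qquad\gamma=\frac{h-s}{\binom{n-2}2}\le\frac CV.$$

The sum has at most $2V$ terms. Hence $|D|\le C$ and

$$D^2\le2g_{ij}^2+\frac CV\sum_{e\cap\{i,j\}\neq\emptyset}\mathbb Eg_e^2.$$

A given pair is drawn with conditional probability at most $C/V^2$, and it meets the drawn pair with probability at most $C/V$. The martingale increment is therefore bounded, with conditional variance at most $CV^{-2}\sum_e\mathbb Eg_e^2$. Apply $e^x\le1+x+Cx^2$, valid on a bounded interval, at each of the $h\le V$ steps. ∎

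### B. The Estimator

Assume $T\le V$ and condition on all $(z_t,u_t)$, where $t$ labels the shot. Let $Y_t$ be the $V\times V$ matrix with entries $y_{ij}$ on the pairs of shot $t$ and zeros elsewhere. Its mean is

$$\mathcal Y(z_t)=\frac{z_tz_t^\dagger-I}{V-1}.$$

For each $1\le r\le V$, consider sequences of matrices

$$F_t=\alpha_t\,(Wx_t)(W'x_t')^\dagger,\qquad t=1,\dots,T.$$

Their five parameters range over unit balls:

- $\alpha\in\mathbb R^T$, in the Euclidean norm;
- $W,W'\in\mathbb C^{V\times r}$, in the operator norm;
- $x,x'\in(\mathbb C^r)^T$, in the norm $\max_t\|x_t\|_2$.

Every such sequence has $\sum_t\|F_t\|_F^2\le1$.

The unit ball of a real normed space of dimension $n$ contains a $\frac1{10}$-net of size at most $21^n$. Choose such a net in each of the five balls, and call the resulting sequences *tests of rank $r$*. The dimensions add up to at most $9Vr$, so there are at most $21^{9Vr}$ tests.

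Let $F_t^\flat$ be $F_t$ with all entries of modulus above $1/(V\sqrt r)$ set to zero. This separation of light and heavy entries is due to Kahn and Szemerédi [14]. Call a table $\hat z_1,\dots,\hat z_T\in\{\pm1,\pm\mathrm i\}^V$ *consistent* if, for every $r$ and every test of rank $r$,

$$\Big|\operatorname{Re}\sum_t\operatorname{Tr}\big[F_t^{\flat\dagger}\big(Y_t-\mathcal Y(\hat z_t)\big)\big]\Big|\le C_0\sqrt r.\tag{S3}$$

The estimator picks a consistent table, or an arbitrary table if none exists, and returns

$$\hat\Gamma=\frac1T\sum_t\omega_t\Phi_{\hat z_t}.$$

We claim that, for a large absolute constant $C_0$, the true table is consistent with probability at least $1-e^{-V}$. By Lemma 1 we may imagine that $y_{ij}$ is drawn independently for every pair before the pairing is chosen. Fix a test and apply Lemma 5 in shot $t$ to

$$g_{ij}=\pm V\sqrt r\,\operatorname{Re}\big(\bar F^\flat_{t,ij}\,y_{ij}+\bar F^\flat_{t,ji}\,y_{ji}\big).$$

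These weights are bounded by $8$. Their squares, summed over pairs and shots, total at most $32V^2r$. Since the shots are independent, the exponential Markov inequality shows that the true table violates Eq. (S3) with probability at most $2e^{(C-C_0)Vr}$. A union bound over tests and ranks proves the claim.

### C. Singular Values of the Error

**Lemma 6.** *Suppose the tables $z$ and $\hat z$ are both consistent, and set $\Delta_t=(\hat z_t\hat z_t^\dagger-z_tz_t^\dagger)/(V-1)$. Then every $\beta\in\mathbb C^T$ satisfies*

$$\Big\|\sum_t\beta_t\Delta_t\Big\|_F^2\le C\log(2T)\,\|\beta\|_2^2.$$

*Proof.* Fix a test of rank $r$. Subtracting the two instances of Eq. (S3) gives

$$\Big|\operatorname{Re}\sum_t\operatorname{Tr}F_t^{\flat\dagger}\Delta_t\Big|\le2C_0\sqrt r.$$

The deleted entries have total modulus at most $V\sqrt r\sum_t\|F_t\|_F^2\le V\sqrt r$. Each entry of $\Delta_t$ has modulus at most $2/(V-1)$. Restoring the deleted entries therefore yields

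$$\Big|\operatorname{Re}\sum_t\alpha_t\,x_t^\dagger W^\dagger\Delta_tW'x_t'\Big|\le(2C_0+4)\sqrt r.$$

The expression inside the modulus is real-linear in each of the five parameters. Let $\Lambda$ be its supremum over the full balls. Replacing the parameters one at a time by nearby net points gives $\Lambda\le(2C_0+4)\sqrt r+\frac5{10}\Lambda$. Optimizing over $\alpha,x,x'$, we obtain

$$\sum_t\|W^\dagger\Delta_tW'\|^2\le Cr\tag{S4}$$

for all $V\times r$ contractions $W,W'$.

Let $D=\sum_t\beta_t\Delta_t$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Take the columns of $W$ and $W'$ to be its first $r$ left and right singular vectors. Each $\Delta_t$ has rank at most two, so Eq. (S4) and Cauchy–Schwarz give

$$r\sigma_r\le\operatorname{Tr}W^\dagger DW'\le2\sum_t|\beta_t|\,\|W^\dagger\Delta_tW'\|\le C\sqrt r\,\|\beta\|_2.$$

Thus $\sigma_r^2\le C\|\beta\|_2^2/r$. The rank of $D$ is at most $2T$, and summing over $r$ proves the lemma. ∎

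### D. Proof of Theorem 1(a)

Suppose the true table is consistent. The matrices $P_t=z_tz_t^\dagger/V$ and $\hat P_t=\hat z_t\hat z_t^\dagger/V$ have unit Frobenius norm, and

$$\hat P_t^{\otimes p}-P_t^{\otimes p}=\sum_{s=1}^p\hat P_t^{\otimes(s-1)}\otimes(\hat P_t-P_t)\otimes P_t^{\otimes(p-s)}.$$

Fix $s$. After multiplying by $\omega_t$ and reordering the factors, the $s$th term has the form $\psi_t\otimes\Delta_t$ with $\|\psi_t\|_F\le1$. Apply Lemma 6 to each coordinate $\iota$ of $\psi_t$:

$$\Big\|\sum_t\psi_t\otimes\Delta_t\Big\|_F^2=\sum_\iota\Big\|\sum_t\psi_t(\iota)\Delta_t\Big\|_F^2\le CT\log(2T).$$

Lemma 6 holds for all $\beta$ simultaneously, so $\psi_t$ may depend on the data.

Let $\Gamma_T=T^{-1}\sum_t\omega_t\Phi_{z_t}$. Since $|\mathcal D_p|\ge V^{2p}/2$,

$$\|\hat\Gamma-\Gamma_T\|_{\mathcal D}^2\le2\Big\|\frac1T\sum_t\omega_t\big(\hat P_t^{\otimes p}-P_t^{\otimes p}\big)\Big\|_F^2\le\frac{C\log(2T)}T.$$

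The event that the true table is inconsistent adds at most $4e^{-V}\le4/T$ in expectation. Finally, $\mathbb E\|\Gamma_T-\Gamma\|^2_{\mathcal D}\le1/T$, because each entry of $\Gamma_T$ averages independent variables of modulus one. Equation (S2) completes the proof. ∎

## III. Projected Estimators

Projection and norm constraints are standard in state tomography and in matrix and tensor completion [15]. To use them here, we must control the noise created by the random pairing.

### A. Decomposing the Noise

For one shot and $Q\subseteq\{1,\dots,p\}$, define

$$L_Q(\mathbf e)=\omega\,\nu_{|Q|}\prod_{s\in Q}y_{i_sj_s}\mathbf 1[e_s\in\pi]\ \prod_{s\notin Q}z_{i_s}\bar z_{j_s}.$$

Given $(z,u)$, every $L_Q$ has mean $\omega\Phi_z$. The tensor $L=L_{\{1,\dots,p\}}$ depends only on observed data. Each of its entries is an unbiased estimate of the corresponding entry of $\Gamma$, with variance at most $16^p\nu_p$. This recovers the volume scaling of Ref. [1].

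Following Hoeffding's decomposition [16], set

$$N_K=\sum_{Q\subseteq K}(-1)^{|K\setminus Q|}L_Q,\qquad\text{so that}\qquad L=\sum_KN_K.$$

Then $\mathbb EN_\emptyset=\Gamma$, while $\mathbb EN_K=0$ for $K\ne\emptyset$. The terms need not be orthogonal, because the pairs of $\pi$ are dependent.

**Lemma 7.** *We have $\mathbb E\|N_K\|_{\mathcal D}^2\le CV^{|K|}$. For every fixed tensor $\Phi$ with entries of modulus at most one,*

$$|\langle\Phi,N_K\rangle|\le C\qquad\text{and}\qquad\mathbb E|\langle\Phi,N_K\rangle|^2\le CV^{-|K|}.$$

*Proof.* The first bound follows from $\mathbb E|L_Q(\mathbf e)|^2=16^{|Q|}\nu_{|Q|}$. The second holds because the average of $|L_Q(\mathbf e)|$ over $\mathbf e$ is $4^{|Q|}$ for every pairing.

For the third, condition on $(z,u)$. It suffices to prove, for every $Q'\subseteq K$ and $\mathbf e'\in\mathcal D_p$, that

$$\frac1{|\mathcal D_p|}\sum_{\mathbf e}\Big|\mathbb E\big[N_K(\mathbf e)\overline{L_{Q'}(\mathbf e')}\big]\Big|\le CV^{-|K|}.\tag{S5}$$

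Let $E'$ consist of the $n=|Q'|$ unordered pairs $e'_s$ with $s\in Q'$. Call an index $s\in K$:

- *equal* if $e_s\in E'$;
- *clashing* if $e_s\notin E'$ but it shares a site with a pair in $E'$;
- *free* otherwise.

Let $g,h,f$ count the three kinds, so $g+h+f=|K|$. A given classification forces at least $2g+h$ sites of $\mathbf e$ into a fixed set of at most $2p$ sites. It therefore occurs for a fraction $O(V^{-2g-h})$ of the tuples.

Expand $N_K$ in the $L_Q$. A term with a clashing index contributes zero. Otherwise $Q$ consists of a set $Q_0$ of equal indices and some number $x$ of free indices. The $y$ of each free index is independent of the other factors and can be replaced by its mean. Hence

$$\mathbb E\big[L_Q(\mathbf e)\overline{L_{Q'}(\mathbf e')}\big]=\kappa\,\frac{\nu_{|Q_0|+x}\,\nu_n}{\nu_{n+x}}=\kappa\,\nu_n\prod_{l=|Q_0|}^{n-1}\frac1{V-1-2x-2l}.$$

Here $|\kappa|\le16^p$, and $\kappa$ does not depend on the choice of free indices in $Q$.

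The alternating sum over the free indices is the $f$th finite difference of this expression in $x$. Its $f$th derivative on $0\le x\le p$ is $O(V^{|Q_0|-f})$, and the finite difference obeys the same bound. Since $|Q_0|\le g$, each classification contributes

$$O(V^{-2g-h}\,V^{g-f})=O(V^{-|K|})$$

to Eq. (S5). ∎

### B. Proof of Theorem 1(b)

Let $\mathcal C$ be the convex hull of the tensors $\pm\Phi_v$, with $v\in\{\pm1,\pm\mathrm i\}^V$. It contains $\Gamma$. Let $L^{\rm av}$ be the average of $L$ over shots, and let $\hat\Gamma$ be its nearest point in $\mathcal C$.

Fix $1\le m\le k$. Write $L^{\rm av}-\Gamma=N_{\rm lo}+N_{\rm hi}$, where the two parts collect the centered averages of $N_K$ with $|K|\le m$ and $|K|>m$. The nearest-point property gives

$$\|\hat\Gamma-\Gamma\|_{\mathcal D}^2\le\operatorname{Re}\langle\hat\Gamma-\Gamma,L^{\rm av}-\Gamma\rangle\le\|\hat\Gamma-\Gamma\|_{\mathcal D}\|N_{\rm lo}\|_{\mathcal D}+2\max_v|\langle\Phi_v,N_{\rm hi}\rangle|.$$

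It follows that

$$\|\hat\Gamma-\Gamma\|_{\mathcal D}^2\le\|N_{\rm lo}\|_{\mathcal D}^2+4\max_v|\langle\Phi_v,N_{\rm hi}\rangle|.$$

By Lemma 7, the first term has mean at most $CV^m/T$. For each $v$, the inner product in the second term averages $T$ independent, bounded, centered variables of variance $O(V^{-m-1})$. Bernstein's inequality and a union bound over the $4^V$ choices of $v$ give

$$\mathbb E\max_v|\langle\Phi_v,N_{\rm hi}\rangle|\le C\Big(\frac1{\sqrt{V^mT}}+\frac VT\Big).$$

The term $V/T$ is at most $V^m/T$. When $m=k$, we have $N_{\rm hi}=0$. ∎

### C. Proof of Theorem 1(c)

Regard a tensor as a $V^p\times V^p$ matrix with rows $(i_1,\dots,i_p)$ and columns $(j_1,\dots,j_p)$. Set the entries outside $\mathcal D_p$ to zero and divide by $V^p$. The Frobenius norm then agrees with $\|\cdot\|_{\mathcal D}$ up to a constant.

The matrix $L$ is Hermitian and has at most one nonzero entry per row, so $\|L\|\le4^p$. The matrix Hoeffding inequality [17] concerns an average of $T$ independent centered Hermitian $n\times n$ matrices of norm at most $\lambda$. It states that the norm of the average exceeds $x$ with probability at most $2ne^{-Tx^2/8\lambda^2}$. Hence

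$$\mathbb E\|L^{\rm av}-\Gamma\|\le C\sqrt{\log V/T}.$$

Next we bound the trace norm of $\Gamma$. Start from $\mathbb E[\omega(zz^\dagger/V)^{\otimes p}]$, whose trace norm is at most one. Zeroing the rows and columns with repeated indices cannot increase it. To obtain $\Gamma$, we then multiply entrywise by $\prod_{s,s'}(1-\delta_{i_sj_{s'}})$.

For independent random signs $\tau_i$ we have $\delta_{ij}=\mathbb E\,\tau_i\tau_j$. Multiplication by one Kronecker delta is thus an average of left and right multiplications by diagonal unitaries, and it does not increase the trace norm. Therefore $\|\Gamma\|_1\le2^{p^2}$.

Let $\hat\Gamma$ be the Frobenius projection of $L^{\rm av}$ onto the trace-norm ball of radius $2^{p^2}$. It is computed by soft-thresholding the eigenvalues. The nearest-point property gives

$$\|\hat\Gamma-\Gamma\|_F^2\le\|\hat\Gamma-\Gamma\|_1\,\|L^{\rm av}-\Gamma\|\le2^{p^2+1}\|L^{\rm av}-\Gamma\|.$$

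Taking expectations proves the error bound. One diagonalization is needed for each $(B,p)$, so the running time is polynomial. ∎

## IV. Lower Bounds

### A. The Hard States

Fix $1\le m\le k$ and $0<\theta\le1$, and set $d=2m-1$ and $\lambda=(4em)^{-1/4}$. Divide the sites into a left and a right half, each of size $n=V/2$.

Give each right site $j$ a tensor $J_j\in(\mathbb R^n)^{\otimes d}$ of independent standard Gaussians. For $x\in\{\pm1\}^n$, define

$$h_j(x)=n^{-d/2}\,J_j\cdot x^{\otimes d},\qquad\mu_i(x)=\begin{cases}x_i,&i\text{ on the left},\\ \sin(\theta h_i(x)),&i\text{ on the right}.\end{cases}$$

With $X=a+a^\dagger$ and $x$ uniform, let $\rho_J$ be the average of

$$\mathbb E_x\bigotimes_i\tfrac12\big(I+\lambda\mu_i(x)X_i\big)$$

over global phase rotations. It commutes with particle number. The phase average changes no number-conserving expectation, so we omit it in calculations. For a set $\Omega$ of sites, write $\mu_\Omega=\mathbb E_x\prod_{i\in\Omega}\mu_i(x)$.

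For independent uniform $x,x'$, put $\tau_i=x_ix_i'$ and $q=n^{-1}\sum_i\tau_i$. Given $x,x'$, the Gaussians $h_j(x)$ and $h_j(x')$ have unit variance and covariance $q^d$. Hence

$$\mathbb E_J\,\mu_j(x)\mu_j(x')=g(q):=e^{-\theta^2}\sinh(\theta^2q^d),\qquad|g(q)|\le\theta^2|q|^d.\tag{S6}$$

We will also use the moment bound $\mathbb Eq^{2s}\le(2s-1)!!/n^s\le(s/n)^s$.

### B. Information per Shot

**Lemma 8.** *Fix a one-layer measurement. Let $P_J$ and $P_0$ be its outcome distributions on $\rho_J$ and on the maximally mixed state. Then*

$$\mathbb E_J\,\chi^2(P_J\|P_0)\le C\theta^2V^{1-m}.$$

*Proof.* A number-conserving POVM element $\Pi$ on $[ij]$ has $\operatorname{Tr}\Pi X_i=\operatorname{Tr}\Pi X_j=0$. Put $\gamma_{ij}=\operatorname{Tr}(\Pi X_iX_j)/\operatorname{Tr}\Pi$ for the observed element. The likelihood ratio is

$$\frac{P_J}{P_0}=\mathbb E_x\prod_{[ij]\in\pi}\big(1+\lambda^2\mu_i(x)\mu_j(x)\gamma_{ij}\big).$$

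Under $P_0$, the $\gamma_{ij}$ are independent, centered and bounded by one. Expanding the square gives

$$\chi^2(P_J\|P_0)\le\sum_\Omega\lambda^{2|\Omega|}\mu_\Omega^2,$$

where $\Omega$ runs over the nonempty unions of pairs of $\pi$.

Suppose $\Omega$ has $\ell_1$ left sites and $\ell_2$ right sites, with $\ell_1+\ell_2=2\ell$. If $\ell_2=0$, then $\mu_\Omega=0$. Otherwise Eq. (S6) gives

$$\mathbb E_J\mu_\Omega^2=\mathbb E_\tau\Big[g(q)^{\ell_2}\prod_{i\in\Omega\text{ left}}\tau_i\Big].$$

This is a Fourier coefficient of a symmetric function of $\tau$, and $\binom n{\ell_1}$ coefficients share its value. Parseval's identity therefore bounds it by

$$\binom n{\ell_1}^{-1/2}\theta^2\,\big(\mathbb Eq^{2d\ell_2}\big)^{1/2}.$$

Put $s=\ell_2+d-1$, so that $s\le d\ell_2$ and $\ell_1+s=2(\ell+m-1)\le2m\ell$. Since $|q|\le1$,

$$\mathbb E_J\mu_\Omega^2\le\theta^2\Big(\frac{\ell_1}n\Big)^{\ell_1/2}\Big(\frac sn\Big)^{s/2}\le\theta^2\Big(\frac{2m\ell}n\Big)^{\ell+m-1}.$$

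There are $\binom n\ell\le(en/\ell)^\ell$ unions of $\ell$ pairs, and $2em\lambda^4=1/2$. Thus

$$\mathbb E_J\chi^2\le\theta^2n^{1-m}\sum_{\ell\ge1}2^{-\ell}(2m\ell)^{m-1}\le C\theta^2V^{1-m}.\qquad∎$$

### C. Proof of Theorem 2

Choose $\theta^2=\min\{1,V^{3m-1}/T\}$. The settings of a nonadaptive protocol are independent of $J$, and its shots are independent given $J$ and the settings. Relative entropy is at most $\chi^2$, so Lemma 8 bounds the mutual information between $J$ and the data by

$$\mathcal I\le CT\theta^2V^{1-m}\le CV^{2m}.$$

For a set $Q$ of $d$ left sites and a right site $j$, write $x^Q=\prod_{i\in Q}x_i$ and define

$$G_{Q,j}=\sqrt{n^d/d!}\ \mathbb E_x\big[x^Qh_j(x)\big].$$

This is the normalized sum of the $d!$ entries of $J_j$ indexed by orderings of $Q$. The $G_{Q,j}$ are therefore $N=n\binom nd\ge cV^{2m}$ independent standard Gaussians.

The Gaussian rate–distortion bound [18] states that an estimate carrying at most $\mathcal I$ nats about $N$ such variables has mean-square error at least $e^{-2\mathcal I/N}$ per coordinate. Here this is at least a constant $c$.

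We next show that $\mu_{Q\cup\{j\}}$ is nearly proportional to $G_{Q,j}$. The residual $\sin(\theta h_j(x))-\theta e^{-\theta^2/2}h_j(x)$ has covariance

$$e^{-\theta^2}\big[\sinh(\theta^2q^d)-\theta^2q^d\big]$$

between $x$ and $x'$. Its modulus is at most $\theta^6|q|^{3d}$. With $\beta=\theta e^{-\theta^2/2}\sqrt{d!/n^d}$, we obtain

$$\mathbb E_J\big(\mu_{Q\cup\{j\}}-\beta G_{Q,j}\big)^2\le C\theta^6n^{-3d/2}\le C\beta^2n^{-d/2}.$$

By the triangle inequality in $L^2$, once $V\ge V_0$, every estimator of the $\mu_{Q\cup\{j\}}$ has mean-square error at least $c\beta^2$.

A string with $m$ raising and $m$ lowering operators on $Q\cup\{j\}$ has expectation $(\lambda/2)^{2m}\mu_{Q\cup\{j\}}$. Estimate it by averaging the predictions of $\hat\rho_A$ over all $A\supseteq Q\cup\{j\}$. The sets $Q\cup\{j\}$ form a constant fraction of all $2m$-site sets. By Jensen's inequality, the resulting mean-square error is at most $C\,\mathbb E_J\mathcal R$. Therefore

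$$\mathbb E_J\mathcal R\ge c\beta^2\ge c\min\{V^{1-2m},V^m/T\},$$

and some $J$ attains this bound.

For the bound $c/T$, mix the empty and the full lattice with weights $\frac12\pm\frac1{8\sqrt T}$, in either order. Any measurement of $T$ copies is a randomized function of $T$ coin flips, so the two cases have total variation distance at most $1/2$. Every marginal differs between them by $1/(2\sqrt T)$ in trace norm. One of the two states therefore has $\mathcal R\ge c/T$. This last argument applies to arbitrary measurements. ∎

### D. Proof of Theorem 3

We hide one observable in the maximally mixed state, as in Refs. [6,19]. Let $S$ consist of $k$ raising and $k$ lowering operators on distinct sites. For $0<\theta\le1/2$, define

$$\rho_0=2^{-V}I,\qquad\rho_S=2^{-V}\big(I+\theta(S+S^\dagger)\big).$$

Say that $\pi$ *matches* $S$ if it pairs each raising operator with a lowering operator. If it does not, the restriction of $S$ to some pair changes that pair's particle number. The shot then has the same law on both states.

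If $\pi$ does match $S$, the likelihood ratio is $1+\theta\gamma$, where $|\gamma|\le1$ and $\gamma$ is centered under $\rho_0$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the shot contributes at most $\theta^2$ to the relative entropy. The chain rule, which allows adaptive choices, gives for the full record

$$D_{\rm KL}(P_0\|P_S)\le\theta^2\ \mathbb E_{\rho_0}\#\{t:\pi_t\text{ matches }S\}.$$

The law of the pairings under $\rho_0$ does not depend on $S$, and each pairing matches a fraction $k!/\nu_k$ of the strings. Some $S$ therefore has $D_{\rm KL}\le\theta^2Tk!/\nu_k$.

Take $\theta^2=\frac14\min\{1,\nu_k/(k!\,T)\}$. By Pinsker's inequality, the two records have total variation distance below $1/2$. On a $w$-site set $A$ containing the support of $S$, the two marginals differ by $2\theta/4^k$ in trace norm. For one of the two states, the expected squared error on $A$ is thus at least $c\theta^2\ge c\min\{1,V^k/T\}$. ∎
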